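# On the recovery of ROC curves from the performance of abstaining classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a class distribution and a cost ratio, an ROC curve determines an *abstention curve*: the lowest misclassification cost per classified instance at each abstention rate. We ask how many abstention curves are needed to get the ROC curve back. We show that any four suffice, and we list all sets of operating conditions that fail: single conditions, an open family of pairs and one explicit family of triples. We then determine the exact order of stability for every pair of conditions. For a fixed class distribution, stability turns out to depend on the arithmetic of the cost ratios. If the curves are known to accuracy $\varepsilon$, the ratios $\frac12,1,2$ leave a worst-case uncertainty of order $1/\log(1/\varepsilon)$, the ratios $1,2,4$ leave $1/\log^2(1/\varepsilon)$, and the ratios $\frac12,1,3$ leave at most a power of $\varepsilon$. We assign every finite set of at least two ratios to one of these three cases.

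**Keywords** Abstaining classifiers · ROC analysis · Risk–coverage curves · Inverse problems

## 1 Introduction

Classifiers that may abstain are usually reported by plotting their cost against the fraction of instances left unclassified. Pietraszek (2007) showed how to compute the best such trade-off from an ROC curve. His bounded-abstention and bounded-improvement models read the resulting plot along its two axes.

Unlike an ROC curve, this plot is tied to one class distribution and one cost ratio. It also merges what happens at the two ends of the abstention window. Suppose that an intrusion detector has been evaluated in a few settings, and that only these plots were kept. Do they determine its performance in a new setting? Equivalently, *do they determine its ROC curve?*

One plot does not. With balanced classes and equal costs, a detector with ROC point $(0,\frac12)$ has the same plot as one with ROC point $(\frac12,1)$, although the first raises no false alerts and the second misses no intrusions. For several plots, the answer comes from Pietraszek's *optimal classifier path*. Along this path, the slopes at the two ends of the window are related by an equation that does not involve the ROC curve. Each setting thus pairs up the slopes, and we study how different pairings interact.

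We make two contributions. The first is a complete description of the sets of conditions that determine the ROC curve (Theorem 1). Any four do, even with full cost matrices (Theorem 2), and three need not. The second is an analysis of curves that are known only approximately, for two arbitrary conditions (Theorem 3) and for any finite set of cost ratios on one dataset (Theorem 4).

Section 2 fixes the notation, and Sect. 3 turns the question into a functional equation. Uniqueness is treated in Sect. 4 and stability in Sect. 5. Section 6 reviews related work, and Sect. 7 concludes.

## 2 Background and notation

An *operating condition* is a pair $\omega=(\nu,c)$ of positive numbers. Here $\nu=N/P$ is the ratio of negative to positive instances, a false positive costs $c$, and a false negative costs 1. We write $m=\nu c$ for the slope of the iso-performance lines (Provost and Fawcett 2001). Constants in $O(\cdot)$ and $\asymp$ depend only on the conditions under consideration.

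### 2.1 ROC analysis

As in Pietraszek (2007), we work with ROC convex hulls. An *ROC curve* is the graph of a continuous, concave, nondecreasing function $f:[0,1]\to[0,1]$ with $f(1)=1$, joined to the origin by a vertical segment if necessary. It may have infinitely many vertices or be smooth. Its *cost function* is

$$G_f(s)=\min_x\,\bigl(sx+1-f(x)\bigr),\qquad s>0 .$$

By concave duality, $1-f(x)=\sup_s(G_f(s)-sx)$, and the cost functions are exactly the concave $G$ with $0\le G(s)\le\min(s,1)$. We compare ROC curves by

$$\operatorname{dist}(f,g)=\sup_s\frac{|G_f(s)-G_g(s)|}{1+s},$$

the largest gap between their cost curves (Drummond and Holte 2006).

### 2.2 Abstention curves

Two points $(x_\alpha,y_\alpha)\le(x_\beta,y_\beta)$ of an ROC curve define an abstaining classifier. Its abstention rate $k$ and its cost per instance $e$ are

$$k=\frac{\nu(x_\beta-x_\alpha)+y_\beta-y_\alpha}{1+\nu},\qquad e=\frac{m x_\alpha+1-y_\beta}{1+\nu}.$$

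Its cost per classified instance is $e/(1-k)$. The *abstention curve* $R_f^\omega(k)$, $0\le k<1$, is the lowest such cost among classifiers with abstention rate at most $k$. It is the value of the bounded-abstention model.

## 3 The inverse problem

| | |
|---|---|
| **Given** | A set of operating conditions, and $R_f^\omega$ for each $\omega$ in the set |
| **Find** | The ROC curve $f$ |

The set *determines the ROC curve* if no two different ROC curves produce the same data. For a condition $\omega$, define

$$L(z)=m\nu z+m-\nu,\qquad \sigma(b)=L(1/b)\quad(0<b\le m).$$

The equation $a=\sigma(b)$ is the relation between the two optimal slopes in Pietraszek (2007, Eq. (15)). It can be written as $b(a+\nu)=m(b+\nu)$. We extend $\sigma$ to a decreasing involution of $(0,\infty)$, whose only fixed point is $m$. For a function $D$, put

$$\|D\|_\omega=\sup_{0<b\le m}\frac{|b\,D(\sigma b)+\nu D(b)|}{(1+\nu)(b+\nu)} .$$

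**Lemma 1** *For all ROC curves, $\sup_k\,(1-k)|R_f^\omega(k)-R_g^\omega(k)|=\|G_f-G_g\|_\omega$.*

*Proof* Parametrize the ROC curve by $(\nu x+y)/(1+\nu)$. In this parameter $x$ is convex and $y$ is concave. The minimum $E(k)$ of $e$ at abstention rate exactly $k$ is therefore convex and continuous, with $E\ge0$ and $E(1)=0$. Hence $E(k)/(1-k)$ is nonincreasing and equals $R(k)$.

Let $V(d)=\min_k(E(k)+dk)$ and $h=c/(1+c)$. For $0<d\le h$, write $d=b/(b+\nu)$ with $b\le m$, and put $a=\sigma b$. Then

$$(1+\nu)(e+dk)=d\,(ax_\alpha+1-y_\alpha)+(1-d)(bx_\beta+1-y_\beta).$$

Since $a\ge b$, the two terms have minimizers in the required order. Thus

$$(1+\nu)V(d)=d\,G(a)+(1-d)\,G(b).$$

At $d=h$ the minimizers can be taken equal, so $V(d)=V(h)$ for $d\ge h$. For $d\le0$ we have $V(d)=d$. It follows that $\sup|V_f-V_g|=\|G_f-G_g\|_\omega$. The Legendre transform preserves uniform distances between continuous convex functions, so this also equals $\sup|E_f-E_g|$. □

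Call $D$ *invisible under $\omega$* if $\|D\|_\omega=0$, that is,

$$D(\sigma b)=-\nu D(b)/b\qquad(0<b\le m).\tag{1}$$

In particular, $D(m)=0$. Any difference $D=G_f-G_g$ is bounded, has a limit at infinity and has one-sided derivatives everywhere.

Our examples are built from the functions $K_t(s)=\min(s,t)$. Such a function is the contribution to $G$ of an ROC segment with width 1 and slope $t$. The *weight* of a sum $\sum_j\gamma_jK_{t_j}$ is $\sum_j|\gamma_j|(1+t_j)$.

**Lemma 2**

(a) *If $b<m$ and $a=\sigma b$, then $K_b/b-K_a/m$ is invisible under $\omega$, and $\|K_a/m\|_\omega\le1$.*

(b) *If $D$ has weight at most $W$, there are ROC curves with $G_f-G_g=D/(2W)$ and $\sup|R^\omega_f-R^\omega_g|\le\|D\|_\omega/W$ for every $\omega$.*

*Proof* (a) Let $b'\le m$. Using $b(a+\nu)=m(b+\nu)$ and the same identity for $b'$, we find that $b'D(\sigma b')+\nu D(b')$ equals $b'+\nu\min(1,b'/b)$ both for $D=K_b/b$ and for $D=K_a/m$.

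(b) Let $G_f$ and $-G_g$ be the sums of the positive and the negative terms of $D/(2W)$. Both $G_f$ and $G_g$ are concave and at most $\frac12\min(s,1)$. Their ROC curves therefore contain $(0,\frac12)$ and $(\frac12,1)$, so their abstention curves vanish for $k\ge\frac12$. Now apply Lemma 1. □

## 4 Exact recovery

Call two conditions *discordant* if $(\nu_1-\nu_2)(m_1-m_2)<0$. This means that one class becomes rarer while the relative cost of misclassifying it grows by an even larger factor.

**Theorem 1** *A nonempty set of operating conditions fails to determine the ROC curve if and only if it is*

1. *a single condition,*
2. *a discordant pair, or*
3. *a triple $\{(\nu\kappa,1/c),\ (\nu,1),\ (\nu/\kappa,c)\}$ with $1<\kappa<c$.*

*In particular, any four distinct conditions determine the ROC curve.*

We first analyze pairs, then construct invisible functions, and finally add a third condition.

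### 4.1 Two conditions

Let $m_1\le m_2$, and put

$$q=m_2/m_1,\qquad \lambda=\frac{m_2\nu_2}{m_1\nu_1},\qquad T=L_2\circ L_1^{-1}.$$

The map $T$ is affine with slope $\lambda$. On $[m_1,\infty)$ it agrees with $\sigma_2\sigma_1$ and takes values in $[m_2,\infty)$. If $D$ is invisible under both conditions, (1) gives

$$D(Ts)=\frac{\nu_2}{\nu_1}D(s)\qquad(s\ge m_1).\tag{2}$$

**Lemma 3** *Let $D=G_f-G_g$ be nonzero and invisible under $\omega_1\ne\omega_2$. Then the conditions are discordant, $D$ is not identically zero on $[m_1,m_2]$, and*

$$\sup\{s:D(s)\neq0\}=\lim_{j\to\infty}T^jm_1 .$$

*Proof* By (1), $D$ is not identically zero on $[m_1,\infty)$. If the pair is not discordant, we can label it so that $m_1\le m_2$ and $\nu_1\le\nu_2$. For $\nu_1<\nu_2$, iterating (2) contradicts the boundedness of $D$. For $\nu_1=\nu_2=\nu$ we have $Ts+\nu=q(s+\nu)$ with $q>1$. Then (2) gives $D(s)=D(\infty)=D(m_1)=0$ for all $s\ge m_1$, again a contradiction.

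So $m_1<m_2$ and $\nu_1>\nu_2$. Since $Tm_1>m_2$, the sequence $T^jm_1$ increases to a limit $s^*\le\infty$. If $s^*$ is finite, $T^{-1}$ maps $[s^*,\infty)$ onto itself and multiplies $D$ by $\nu_1/\nu_2>1$, so $D$ vanishes there.

The iterates of $[m_1,Tm_1]=[m_1,m_2]\cup\sigma_2[m_1,m_2]$ under $T$ cover $[m_1,s^*)$. Hence $D(t)\ne0$ for some $t\in(m_1,m_2)$. Finally, $D(T^jt)\neq0$ for all $j$, and $T^jt\to s^*$. □

### 4.2 Constructing invisible differences

Let $m_1\le m_2$, with $\nu_1,\nu_2$ arbitrary. Given $b_0<m_2$, put $a_j=\sigma_2b_j$ and $b_{j+1}=\sigma_1a_j$, so that $a_j>m_2$ and $b_{j+1}<m_1$. Define

$$C_n[b_0]=\sum_{j=0}^{n-1}q^{-j}\left(\frac{K_{b_j}}{b_j}-\frac{K_{a_j}}{m_2}\right).$$

By Lemma 2(a), this is invisible under $\omega_2$. Grouping $a_j$ with $b_{j+1}$ instead gives

$$C_n[b_0]=\frac{K_{b_0}}{b_0}-q^{-n}\frac{K_{a_{n-1}}}{m_1}+(\text{terms invisible under }\omega_1).\tag{3}$$

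The sequence $1/b_j$ is an orbit of the affine map $L_1^{-1}L_2$, whose slope is $\lambda$. The $j$th term has weight $O(q^{-j}/b_j)$, which is

$$O\bigl((\nu_2/\nu_1)^j\bigr)\ \text{ if }\lambda>1,\qquad O\bigl((j+1)q^{-j}\bigr)\ \text{ if }\lambda\le1.\tag{4}$$

Now let $m_1<m_2$, take $t=(m_1+m_2)/2$, and put

$$D_n=\frac t{m_1}\,C_n[t]-C_n[\sigma_1t].$$

The two initial terms in (3) combine into a function invisible under $\omega_1$. Moreover, $D_n-K_t/m_1$ is affine on $[m_1,m_2]$. Consequently,

$$\|D_n\|_{\omega_2}=0,\qquad\|D_n\|_{\omega_1}=O(q^{-n}),\qquad \inf_n\max_{[m_1,m_2]}|D_n|>0.\tag{5}$$

For a discordant pair the weights in (4) are summable. The limit $D_\infty$ is then nonzero, has finite weight and is invisible under both conditions. By Lemma 2(b), *no discordant pair determines the ROC curve*. Every condition belongs to a discordant pair, so single conditions fail as well.

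### 4.3 Three or more conditions

**Lemma 4** *If $D=G_f-G_g$ is nonzero and invisible under three conditions with $m_1<m_2<m_3$, then $c_2=1$.*

*Proof* We first show that $T=L_2L_1^{-1}$ and $S=L_3L_1^{-1}$ commute. Let $s^*=\sup\{s:D(s)\ne0\}$. If $s^*$ is finite, Lemma 3 shows that both affine maps fix it, so they commute.

Suppose $s^*=\infty$. Then $D(\infty)=0$, because $D(T^jm_1)=0$. The maps $TS$ and $ST$ have equal slopes and so differ by a constant. By (2), $D(TSs)=D(STs)$ for $s\ge m_1$. If the constant were nonzero, $D$ would be eventually periodic, and hence eventually zero. This contradicts $s^*=\infty$.

It follows that $SL_2=STL_1=TSL_1=TL_3$. Put $M(s)=L_2(1/s)$ for all $s>0$. If $s\le m_3$ and $Ms\ge m_1$, then (1) and (2) give

$$\frac{\nu_3}{\nu_1}D(Ms)=D\bigl(TL_3(1/s)\bigr)=\frac{\nu_2}{\nu_1}D\bigl(L_3(1/s)\bigr)=-\frac{\nu_2\nu_3}{\nu_1}\,\frac{D(s)}s .$$

Thus the formula in (1) for $\omega_2$ remains valid beyond $m_2$. Since $Ms-m_2=-\nu_2(s-m_2)/s$, the quotient $Q(s)=D(s)/(s-m_2)$ satisfies

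$$Q(Ms)=Q(s)\qquad\text{whenever } s,\,Ms\in[m_1,m_3]\setminus\{m_2\}.\tag{6}$$

Let $u=\max(m_1,\sigma_2m_3)$ and $U=[u,Mu]$. This interval lies in $[m_1,m_3]$ and has $m_1$ or $m_3$ as an endpoint. In the coordinate $w=(s-m_2)/(s+\nu_2)$, the map $M$ is $w\mapsto-w/c_2$.

Suppose $c_2\ne1$. Then one of $M,M^{-1}$ maps $U$ into itself, and its even iterates converge to $m_2$ without changing sides. Since $D(m_2)=0$, (6) shows that $Q$ is constant on each half of $U$, where it equals a one-sided derivative of $D$ at $m_2$. But $Q(m_1)=Q(m_3)=0$. So $D$ vanishes on $[m_1,m_2]$ or on $[m_2,m_3]$, contrary to Lemma 3. □

*Proof of Theorem 1* Suppose that a set fails. By Lemma 3 its members are pairwise discordant, so $c=m/\nu$ increases strictly with $m$ on the set. Among four members, the middle two would both have cost ratio 1 by Lemma 4, which is impossible. Given Sect. 4.2, it remains to treat triples whose middle member is $(\nu,1)$.

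Invisibility under $(\nu,1)$ says that $D(\nu^2/s)=-\nu D(s)/s$ for all $s>0$. Define the *mirror* of $(\nu',c')$ to be $(\nu^2/\nu',1/c')$. Slopes $a\ge b$ are paired by $(\nu',c')$ exactly when $\bar a=\nu^2/b$ and $\bar b=\nu^2/a$ are paired by its mirror. Also,

$$D(\bar a)+\frac{\nu^2}{\nu'}\,\frac{D(\bar b)}{\bar b}=-\frac{\nu}{\nu'}\left(D(a)+\nu'\frac{D(b)}b\right).$$

So a function invisible under $(\nu,1)$ and under another condition is invisible under the mirror of that condition too.

In a failing triple, the mirror of $\omega_1$ has slope $m_2^2/m_1>m_2$. It must equal $\omega_3$, since otherwise four conditions would fail. Discordance then gives $1<\kappa<c$. Conversely, each listed triple consists of a discordant pair containing $(\nu,1)$ together with the mirror of the other member, so it fails. □

**Example** Let $f$ consist of the segment vectors

$$\tfrac16\,3^{-j}\left(1,\ 2+\tfrac{8j}3\right)\ \ (j\ge1),\qquad \tfrac16\,3^{-j}\left(1+\tfrac{16j}3,\ 2\right)\ \ (j\ge0),$$

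arranged by decreasing slope. They sum to $(1,1)$. Obtain $g$ by exchanging the two coordinates of every vector. Then $G_f-G_g=D_\infty/6$ for $\omega_1=(1,1)$ and $\omega_2=(\frac13,9)$. Hence $f$ and $g$ have identical abstention curves under $(3,\frac19)$, $(1,1)$ and $(\frac13,9)$. Yet $f(\frac16)=\frac23$ and $g(\frac16)=\frac34$.

Such examples cannot consist of two finite polygons. Indeed, the function in Lemma 3 vanishes at all the points $T^jm_1$ and at none of the interlacing points $T^jt$. Any two conditions therefore distinguish finite polygons in principle. However, by (5), for a discordant pair there are polygons with $O(n)$ vertices, a fixed distance apart, whose abstention curves differ by only $O(q^{-n})$.

Asking only for the area under the ROC curve (AUC) does not make the problem easier.

**Corollary 1** *A set of conditions determines the AUC if and only if it determines the ROC curve.*

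*Proof* For almost every $s$, $G_f'(s)$ is the length of $\{x:f'(x)>s\}$. Hence

$$1-\mathrm{AUC}=\int_0^1xf'(x)\,dx=\frac12\int_0^\infty G_f'(s)^2\,ds .$$

If $f\ne g$ produce the same data, so does every cost function on the segment from $G_f$ to $G_g$. The last integral is strictly convex on this segment, so it is not constant. The converse is immediate. □

### 4.4 Full cost matrices

Let $c_{11},c_{22}$ be the costs of true positives and true negatives, and $c_{12},c_{21}$ those of false negatives and false positives. Assume $\max(c_{11},c_{22})<\min(c_{12},c_{21})$. In the bounded models the diagonal cannot in general be normalized to zero (Pietraszek 2007, Theorem 6).

Call two conditions *equivalent* if they have the same $\nu$ and one matrix arises from the other by applying a single increasing affine map to all entries.

**Theorem 2** *Any four pairwise inequivalent conditions with full cost matrices determine the ROC curve.*

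*Proof* Parametrize an ROC curve by $x+y$, and write its tangent as $v_p=(1-p,p)$. Let $\mu_f$ be the resulting measure of $p$ on $[0,1]$. It has mass 2 and determines $f$. A condition defines linear forms

$$\pi(x,y)=\nu x+y,\qquad \ell_+(x,y)=\nu c_{21}x+c_{11}y,\qquad \ell_-(x,y)=\nu c_{22}x+c_{12}y .$$

The conditional risk $r(p)=\min(\ell_+(v_p),\ell_-(v_p))/\pi(v_p)$ first increases strictly and then decreases strictly. It is optimal to abstain where $r$ is largest (Chow 1970), and this region is a window on the ROC curve. Thus $(1-k)R(k)$ is the integral over $[0,1-k]$ of the quantile function of the risk. Knowing $R$ is therefore equivalent to knowing the image under $r$ of the measure $\pi(v_p)\,d\mu_f(p)$.

Suppose that $f\ne g$ produce the same data. The signed measure $\delta=\mu_f-\mu_g$ has mass zero, so its support has extreme points $p_0<p_1$. We claim that $r(p_0)=r(p_1)$ under each condition. If $r(p_0)<r(p_1)$, the set $\{p\in[p_0,p_1]:r(p)<r(p_1)\}$ is a relative neighborhood of $p_0$ on which $r$ is injective. Then $\delta$ vanishes on it, a contradiction. The other inequality is excluded symmetrically.

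Subtract this common value from all entries of the matrix, and take $v_{p_0},v_{p_1}$ as a new basis. The form $\pi$ is positive on both basis vectors. The form $\ell_-$ now vanishes on the first and is positive on the second, and the reverse holds for $\ell_+$. After rescaling $\pi$ and the pair $\ell_\pm$, we have a condition with zero diagonal. The basis is the same for all four conditions, so inequivalent conditions yield distinct ones.

The positive and negative parts of $\delta$ describe two families of vectors in the new positive quadrant, with equal sums. Scale both down by the same factor, and complete them to $(1,1)$ with the same horizontal and vertical segments. This gives two different ROC curves with the same data under four distinct conditions, contrary to Theorem 1. □

## 5 Stability of the recovery

For a given set of conditions, let $\Omega(\varepsilon)$ be the supremum of $\operatorname{dist}(f,g)$ over all pairs with $\sup_k|R_f^\omega-R_g^\omega|\le\varepsilon$ for each $\omega$ in the set. We study $\Omega$ as $\varepsilon\to0$. In the upper bounds, $D=G_f-G_g$ for such a pair, so $\|D\|_\omega\le\varepsilon$ by Lemma 1.

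### 5.1 Two conditions

**Theorem 3** *Label two distinct conditions so that $m_1\le m_2$. Then*

$$\Omega(\varepsilon)\asymp\begin{cases}\varepsilon\log(1/\varepsilon)&\text{if } m_1=m_2,\\[2pt] \varepsilon^{\theta},\quad\theta=\dfrac{\log(\nu_2/\nu_1)}{\log\lambda}&\text{if } m_1<m_2,\ \nu_1<\nu_2,\\[6pt] 1/\log(1/\varepsilon)&\text{if } m_1<m_2,\ \nu_1=\nu_2,\\[2pt] 1&\text{if } m_1<m_2,\ \nu_1>\nu_2.\end{cases}$$

*Proof* The last case follows from Theorem 1. In the first case we may assume $\nu_1<\nu_2$. Put $\rho=\nu_1/\nu_2$, so that $\rho\lambda=q$.

*Upper bounds.* In the first two cases $\rho<1<\lambda$. Deriving (2) with error terms gives $D(s)=\rho D(Ts)+O(\varepsilon s)$ for $s\ge m_1$. Since $T^js=O(\lambda^js)$ and $|D|\le1$,

$$|D(s)|\le\rho^n+O\Bigl(\varepsilon s\sum_{j<n}q^j\Bigr).$$

Choosing $\lambda^n\asymp1/\varepsilon$ bounds $|D(s)|/s$ by the stated quantity. For $b\le m_1$ we have $|D(b)|\le b|D(\sigma_1b)|/\nu_1+O(\varepsilon)$, and $b\,\sigma_1(b)$ is bounded, so the bound carries over. The upper bound in the third case is Step 1 of the proof of Theorem 4.

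*Lower bounds.* If $m_1<m_2$, apply Lemma 2(b) to $D_n$. By (4) we can take $W\asymp\rho^{-n}$ in the second case and $W\asymp n$ in the third. By (5), the distance is at least a constant times $1/W$, while the data differ by $O(q^{-n}/W)$.

If $m_1=m_2=m$, use $C_n[m/2]$. Its weight is $O(\lambda^n)$, and both of its seminorms are $O(1)$ by (3). The $b_j$ decrease, because $1/b_{j+1}-1/m=\lambda(1/b_j-1/m)$. Hence its value at $m/2$ is $n/2$. This gives distance at least a constant times $n\lambda^{-n}$, with data differing by $O(\lambda^{-n})$.

Since $\Omega$ is monotone, these sequences give the lower bounds for all small $\varepsilon$. □

For example, two class distributions with the same costs always give $\Omega(\varepsilon)\asymp\sqrt\varepsilon$. Changing the class distribution is thus much more informative than changing the cost ratio.

### 5.2 Several cost ratios on one dataset

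**Theorem 4** *Fix $\nu$ and a finite set $\mathcal C$ of at least two cost ratios.*

(a) *If $|\mathcal C|=2$, or $\mathcal C=\{q^{-1},1,q\}$ for some $q>1$, then $\Omega(\varepsilon)\asymp1/\log(1/\varepsilon)$.*

(b) *If* (a) *does not apply, and $\mathcal C$ is a three-term geometric progression or a subset of $\{q^{-2},q^{-1},1,q,q^2\}$ for some $q>1$, then $\Omega(\varepsilon)\asymp1/\log^2(1/\varepsilon)$.*

(c) *In all other cases, $\Omega(\varepsilon)=O(\varepsilon^\theta)$ for some $\theta>0$. This includes every set of six or more ratios.*

We pass from slopes to posterior probabilities $p=s/(s+\nu)$, and put

$$\Delta(p)=\frac{1-p}{1+\nu}\,D\!\left(\frac{\nu p}{1-p}\right).$$

This is a difference of two concave functions that vanish at 0 and 1 and have slopes in $[-1/(1+\nu),\nu/(1+\nu)]$. Hence $\Delta'$ has total variation at most 2. Writing $h(c)=c/(1+c)$, we have

$$\operatorname{dist}(f,g)\asymp\max|\Delta|,\qquad\|D\|_{(\nu,c)}=\sup_{0\le p\le h(c)}|\Delta(p)+c\,\Delta(1-p/c)|.\tag{7}$$

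The involution $\sigma$ becomes the piecewise linear map

$$\tau^c(p)=\begin{cases}1-p/c,&p\le h(c),\\ c(1-p),&p\ge h(c).\end{cases}$$

Replacing $\Delta(p)$ by $\Delta(1-p)$ and $c$ by $1/c$ changes the supremum in (7) by a constant factor. We call this *exchanging the classes*. If $1\in\mathcal C$, then $\Delta(1-p)=-\Delta(p)+O(\varepsilon)$. In that case we can *symmetrize* $\mathcal C$, by adding all reciprocals, at the price of a constant factor in $\varepsilon$.

A *move* applies some $\tau^c$, $c\in\mathcal C$, to an interval lying on one side of $h(c)$. If an affine map $\varphi$ on an interval $I$ consists of at most $n$ moves, we call $\varphi(I)$ an *$n$-copy* of $I$. By (7) and induction, there is a constant $B>1$ such that

$$B^{-n}\le|\varphi'|\le B^n,\qquad|\Delta(\varphi p)-\varphi'\,\Delta(p)|\le B^n\varepsilon\quad(p\in I).\tag{8}$$

Below, "disjoint" refers to the interiors of intervals.

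**Lemma 5** *If $\Delta=O(\varepsilon)$ at both ends of $I$, and $I$ has $Z$ disjoint $n$-copies, then $\max_I|\Delta|=O(1/Z+B^{2n}\varepsilon)$.*

*Proof* Let $\eta=\max_I|\Delta|$. By (8), the maximum of $|\Delta|$ on a copy exceeds both of its endpoint values by at least $|\varphi'|(\eta-O(B^{2n}\varepsilon))$. The copy has length at most $|\varphi'|$, so $\Delta'$ has variation at least $\eta-O(B^{2n}\varepsilon)$ in its interior. These variations sum to at most 2. □

The three cases of Theorem 4 correspond to linear, quadratic and exponential growth in the number of copies.

*Proof of Theorem 4* For $c_i\in\mathcal C$, write $\tau_i=\tau^{c_i}$ and $h_i=h(c_i)$. By (7), $\Delta(h_i)=O(\varepsilon)$.

*Step 1: linear growth.* Take any $c_1<c_2$ in $\mathcal C$, and put $q=c_2/c_1$ and $H=[h_1,h_2]$. On $[h_1,1]$ we have $\tau_2\tau_1(p)=1-(1-p)/q$. The iterates of $H$ and $\tau_2H$ under this map tile $[h_1,1)$, and their images under $\tau_1$ tile $(0,h_1]$.

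Since $\Delta(\tau_2\tau_1p)=\Delta(p)/q+O(\varepsilon)$ on $[h_1,1]$, the errors sum geometrically, and

$$\max|\Delta|=O\bigl(\max\nolimits_H|\Delta|+\varepsilon\bigr).\tag{9}$$

The interval $H$ has $n$ disjoint $2n$-copies. Apply Lemma 5 with $n$ a small multiple of $\log(1/\varepsilon)$. This proves the upper bound in (a).

*Step 2: quadratic growth.* Assume that (a) does not apply. Symmetrize $\mathcal C$ if it contains 1, in which case it then has at least five members. We can now choose $c_1<c_2<c_3$ in $\mathcal C$ with $c_2\neq1$. Either $\tau_2h_1\le h_3$ or $\tau_2h_3\ge h_1$. By exchanging the classes we may assume the former. Define $q$ and $H$ from $c_1,c_2$ as in Step 1.

Let $M(p)=1-p/c_2$. Where $p\le h_3$ and $Mp\ge h_1$, this map consists of five moves:

$$p\ \xrightarrow{\tau_3}\ 1-\frac p{c_3}\ \xrightarrow{\tau_1}\ \frac{c_1p}{c_3}\ \xrightarrow{\tau_2}\ 1-\frac{c_1p}{c_2c_3}\ \xrightarrow{\tau_3}\ \frac{c_1p}{c_2}\ \xrightarrow{\tau_1}\ 1-\frac p{c_2}.$$

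One of $M,M^{-1}$ maps $H\cup MH\subseteq[h_1,h_3]$ into itself. Its square $\Phi$ is an increasing contraction of $H$ toward $h_2$, and it consists of ten moves.

Let $H_0=[h_1,\Phi h_1]$. By (8), $\Delta=O(\varepsilon)$ at its ends. The intervals $\Phi^jH_0$ tile $[h_1,h_2)$. As in (9), this gives $\max_H|\Delta|=O(\max_{H_0}|\Delta|+\varepsilon)$.

Carrying the first $n$ of these intervals into $n$ copies of $H$ yields $n^2$ disjoint $12n$-copies of $H_0$. Lemma 5 proves the upper bound in (b).

*Step 3: exponential growth.* Keep the setting of Step 2. Let $\mathcal O$ be the orbit of $h_2$ under the group generated by all the $\tau^c$.

Suppose that $\gamma(h_2)\in[h_1,h_2)$ for some $\gamma$ in this group. Replacing $\gamma$ by $\gamma\tau_2$ if necessary, we may take $\gamma$ decreasing. It acts by moves on every sufficiently short interval with right endpoint $h_2$. For large $j$, the intervals $\Phi^jH$ and $\gamma\Phi^jH$ are therefore disjoint $\ell$-copies of $H$ inside $H$, for some fixed $\ell$. Iteration gives $2^n$ disjoint $\ell n$-copies. By Lemma 5 and (9),

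$$\max|\Delta|=O(2^{-n}+B^{2\ell n}\varepsilon).$$

Optimizing $n$ gives a bound $O(\varepsilon^\theta)$ with $\theta>0$.

To prove (c), it remains to show that if $\mathcal O\cap H=\{h_2\}$, then $\mathcal C$ falls under (b). Write $h=h_2$. By the tiling in Step 1, $\mathcal O$ is then the orbit of $h$ under $\tau_1$ and $\tau_2$ alone. This is the increasing sequence $(o_j)_{j\in\mathbb Z}$ given by

$$o_{-j}=hq^{-j},\qquad o_j=1-(1-h)q^{-j}\qquad(j\ge0).$$

Each $\tau^c$ reverses this sequence, so $\tau^co_j=o_{r-j}$ for an integer $r$ depending on $c$. Thus

$$o_j=c\,(1-o_{r-j})\qquad(j\le r/2).\tag{10}$$

Taking $j$ very negative gives $c=c_2q^r$. Put $\chi(x)=hq^x+(1-h)q^{-x}$. Substituting into (10) gives $\chi(j)=1$ for every integer $j$ between $0$ and $r/2$ inclusive. (For negative $j$, apply (10) to the index $r-j$.)

The function $\chi$ is strictly convex and $\chi(0)=1$, so it takes the value 1 at most once more. There are three possibilities:

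- All $r$ lie in $\{-1,0,1\}$, and $\mathcal C$ is a three-term geometric progression.
- Some $r\ge2$. Then $\chi(1)=1$, which means $c_2=1/q$, and all $r$ lie in $\{-1,\dots,3\}$.
- Some $r\le-2$. Then $\chi(-1)=1$, which means $c_2=q$, and all $r$ lie in $\{-3,\dots,1\}$.

In the last two cases $\mathcal C\subseteq\{q^{-2},\dots,q^2\}$. The first cannot occur after symmetrization. So the original set falls under (b), as required.

*Step 4: lower bounds.* For pairs, the lower bound is in Theorem 3, and symmetrization extends that construction to $\{q^{-1},1,q\}$. The set $\{q^{-2},\dots,q^2\}$ is the symmetrization of $\{1,q,q^2\}$, and lower bounds pass to subsets. After exchanging the classes, it therefore suffices to treat $(c_1,c_2,c_3)=(c/q,c,cq)$ with $c,q>1$.

Put $y_0=1/(1+cq)$ and $y_1=1/(c+q)$. Then $y_0<y_1<qy_0<qy_1$, and

$$J=[1-h_3,\,1-h_1]=[y_0,qy_1].$$

The map $\psi(y)=(1-y)/c$ sends $J$ onto its middle part $[y_1,qy_0]$. Let $F_0$ be a tent of height 1 on $[y_0,y_1]$. Put $F_0(qy)=qF_0(y)$ for $y$ in that interval, and let $F_0$ vanish elsewhere. On $J$ define

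$$F=\sum_{j=0}^{n-1}(-c)^{-j}\,F_0\circ\psi^{-j}.$$

The terms with $j\ge1$ are supported in the middle part. Telescoping gives

$$F(y)+cF(\psi y)=O(c^{-n})\qquad(y\in J).\tag{11}$$

The identity $F(qy)=qF(y)$ holds whenever $y,qy\in J$. Use it to extend $F$ to $(0,\infty)$. Then set $F$ to zero below $q^{-n}y_0$, which preserves continuity and changes $F$ by $O(q^{-n})$. Define

$$\Delta(p)=\begin{cases}-cF(p/c),&p\le h_1,\\ F(1-p),&p\ge h_1.\end{cases}$$

Both expressions vanish at $h_1$. By (11), the first remains valid up to $h_3$, with error $O(c^{-n})$. Hence, for each $i$ and all $p\le h_i$,

$$\Delta(p)+c_i\Delta(1-p/c_i)=-cF(p/c)+c_iF(p/c_i)+O(c^{-n})=O(c^{-n}+q^{-n}).$$

The function $\Delta$ is a sum of $O(n^2)$ tents with uniformly bounded slopes, and $\max|\Delta|\ge1$. It vanishes at 0 and 1, so it can be written as

$$\Delta(p)=\sum_j\gamma_j\min\bigl(p(1-p_j),\,(1-p)p_j\bigr),\qquad\sum_j|\gamma_j|=O(n^2).$$

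Each summand corresponds to a multiple of $K_{\nu p_j/(1-p_j)}$ with weight $O(|\gamma_j|)$. Lemma 2(b) now gives ROC curves whose distance is at least a constant times $n^{-2}$ and whose data differ by $O(c^{-n}+q^{-n})$. Taking $n\asymp\log(1/\varepsilon)$ completes the proof. □

The ratios $\frac12,1,2$, used in the experiments of Pietraszek (2007), fall under (a). For recovering the ROC curve, the third ratio therefore does not improve the worst-case order. Replacing 2 by 3 leads to case (c).

## 6 Related work

The forward problem is well understood. Chow (1970) derived the optimal reject rule and expressed the error–reject trade-off through the distribution of the conditional risk. Tortorella (2000) located the optimal thresholds on the ROC curve. Pietraszek (2007) introduced the bounded models and found the slope equation on which this paper rests. Franc et al. (2023) proved that the cost-based and bounded models share their optimal strategies. Lemma 1 is a quantitative restatement of these facts.

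The closest inverse result is the duality between ROC curves and cost curves (Drummond and Holte 2006; Reid and Williamson 2011). It recovers the ROC convex hull from optimal costs under a *continuum* of operating conditions. Friedel et al. (2006) extended cost curves to abstaining classifiers, again with continuously varying misclassification costs. We know of no earlier characterization of the finite sets of conditions that suffice, and of no stability bounds for this problem.

Plots of error against abstention are known as accuracy–rejection curves (Nadeem et al. 2009) and risk–coverage curves (El-Yaniv and Wiener 2010). Traub et al. (2024) relate the area under an unnormalized version to the AUC for separating correct from incorrect predictions. That ROC curve concerns a different task from ours, which is to separate the two classes.

Our use of composed involutions is borrowed from geometric tomography. Gardner and McMullen (1980) followed chords in several directions to decide which sets of X-rays determine a convex body. Here the involutions act on slopes and carry weights, and the weights produce the distinction between discordant pairs and all others. Step 3 of Theorem 4 uses the classical ping-pong construction from group theory.

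## 7 Summary and conclusions

One abstention curve does not determine the ROC curve. Two do unless their conditions are discordant, three do outside one explicit family, and four always do. The accuracy of the recovery depends strongly on the conditions chosen. Two class distributions with the same costs give a square-root bound, whereas two cost ratios on one dataset give only a logarithmic one. Since a second class distribution can be obtained by reweighting the test set, this improvement requires no new data.

All of these are worst-case statements about optimally chosen thresholds on the ROC convex hull. We have not determined the best exponent in Theorem 4(c), or the order of stability for pairwise discordant sets that determine the curve.
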